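# The price of a nat: how many tempering steps does Bayesian adaptive design need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle-based Bayesian design looks for experiments that move the posterior as far as possible, and uses adaptive tempering to follow it. We determine how much tempering a given amount of information can require. Consider $M$ particles, an effective sample size (ESS) threshold $\alpha M$, and $K$ experiments with total expected information gain $\mathcal I\ge K$. With exact Markov kernels, the worst-case expected number of tempering steps is, as $M\to\infty$,

$$(1+o(1))\left(\frac{\mathcal I}{\log(1/\alpha)}+\kappa K\log M\right),\qquad \kappa=\frac12\int_0^1\frac{dv}{\log(1+1/v)}\approx0.45 .$$

The upper bound holds for every positive likelihood, in every dimension, and for designs computed from the particles themselves. A version of it holds for kernels that need not be ergodic. We also study samplers that move only when their weights degenerate. With an ESS test, the worst-case number of alarms per nat is of order $\sqrt M/\log M$. With an entropy test, the number of moves per nat is bounded independently of both $M$ and $K$.

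## 1. Introduction

Sequential Bayesian design alternates between choosing an experiment and updating a posterior distribution. The PASOA procedure of Iollo et al. (2024) performs both tasks with one Sequential Monte Carlo (SMC) sampler. Its authors point out that the tasks conflict. Designs maximize the Expected Information Gain (EIG), which is the expected Kullback–Leibler (KL) divergence between successive posteriors. Importance sampling needs a number of particles exponential in that divergence (Agapiou et al., 2017; Chatterjee and Diaconis, 2018). Their remedy is adaptive tempering, which inserts as many intermediate distributions as the weights call for.

The running time is then random, and the design criterion may be pushing it up. This raises a question that does not seem to have been studied: **how many tempering steps can one nat of information cost?**

It is not obvious that the answer is finite. The ESS estimates a chi-square divergence, which can be infinite when the KL divergence is arbitrarily small. The temperatures are also chosen from a finite sample, in which one outlying particle can determine the step.

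We give the answer with its exact leading constants. A nat costs at most $1/\log(1/\alpha)$ steps, and likelihoods that make tempering behave like nested sampling attain this price. Each experiment can also cost $\kappa\log M$ further steps, even when it brings almost no information. More particles can thus lengthen the schedule without limit. We then show that a sampler driven by the entropy of the weights needs only $O(\mathcal I)$ moves in expectation, however many experiments are run. All proofs are in the Appendix.

## 2. Related work

ESS-based tempering (Jasra et al., 2011) was analysed by Beskos et al. (2016) for a fixed model as $M\to\infty$. Marion et al. (2025) bound the finite-sample error of a variant with finitely many candidate steps, but do not bound the length of the selected path in terms of the problem.

Chopin et al. (2024) and Syed et al. (2024) describe dense schedules through the Fisher–Rao length of the path, under regularity conditions. Dai et al. (2022), Le Fay et al. (2026) and Kook and Vempala (2026) construct short schedules under functional inequalities or log-concavity. For bounded integer energies, Štefankovič et al. (2009) construct schedules whose length depends on a log-ratio of partition functions and on the energy range. Such structure can give far fewer steps than our worst case. In contrast, we count the steps of the standard finite-particle rule, assuming only a bound on the EIG.

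We borrow from this literature the expression of divergences through the second derivative of the log-partition function. The fact that nested sampling takes a number of steps proportional to the information is due to Skilling (2006), and one half of our lower bound imitates his algorithm. To our knowledge, the matching upper bound for tempering and the term $\kappa\log M$ are new.

Moving particles only when their weights degenerate is the principle of iterated batch importance sampling (Chopin, 2002). Del Moral et al. (2012) study adaptive resampling times as $M\to\infty$, and Cornebise et al. (2008) study the entropy criterion. Our bound on the number of such times is non-asymptotic. Its proof adapts the classical leave-one-out symmetry argument, see e.g. Haussler et al. (1994).

## 3. Sequential Bayesian experimental design

**Model.** All spaces are standard Borel. A parameter $\theta$ is drawn from a prior $p_0$. At step $k=1,\dots,K$, a design $\xi_k$ is chosen and $y_k$ is drawn from a density $p(y\mid\theta,\xi_k)\in(0,\infty)$. The design may depend on past data and on the internal randomness of the algorithm. The posterior after $k$ experiments is $p_k$. Expectations are over the parameter, the data and the algorithm.

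**Total EIG.** We set $\mathcal I=\mathbb E[\mathrm{KL}(p_K,p_0)]$ and assume it is finite. For stopping times $0=k_0\le\dots\le k_n=K$, the chain rule gives

$$\sum_{j=1}^n\mathbb E[\mathrm{KL}(p_{k_j},p_{k_{j-1}})]=\mathcal I. \tag{1}$$

Indeed, the algorithm sees $\theta$ only through the data. The $j$-th term is therefore $\mathbb E[\log(dp_{k_j}/dp_{k_{j-1}})(\theta)]$, and the sum telescopes.

## 4. Tempered Sequential Monte Carlo

For positive weights $w=(w_1,\dots,w_M)$ with mean $\bar w$, define

$$\mathrm{ess}(w)=\frac{(\sum_iw_i)^2}{M\sum_iw_i^2},\qquad \mathrm{ent}(w)=\frac1M\sum_i\frac{w_i}{\bar w}\log\frac{w_i}{\bar w}.$$

Fix $\alpha\in(0,1)$. Once $y_k$ is observed, let $\ell(\theta)=p(y_k\mid\theta,\xi_k)$ and $\mu_\lambda\propto\ell^\lambda p_{k-1}$. The following procedure is Algorithm 2 of Iollo et al. (2024).

**Algorithm 1 (Adaptive tempering).** Set $\lambda=0$. While $\lambda<1$:

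1. Resample, then move the particles independently with a Markov kernel $P_\lambda$, obtaining $\theta^{1:M}$.
2. Let $\gamma$ be the largest $g\in[0,1-\lambda]$ for which the weights $\ell(\theta^i)^g$ have $\mathrm{ess}\ge\alpha$.
3. Set $w_i=\ell(\theta^i)^\gamma$ and replace $\lambda$ by $\lambda+\gamma$.

Let $T_k$ be the number of iterations for experiment $k$. The kernel may be tuned on anything computed before the resampling. We assume the following.

**(A1)** There is $C\ge1$ such that $P_\lambda(\theta,\cdot)\le C\mu_\lambda$ for all $\theta$ and $\lambda\in[0,1]$.

The case $C=1$ corresponds to *exact kernels*, a common idealization in the study of schedules. Larger $C$ allows, for instance, kernels that sample within modes of mass at least $1/C$ and never travel between them. Invariance of the kernels alone gives no bound in terms of $\mathcal I$ (Appendix A.3).

## 5. Number of tempering steps

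Throughout, $c$ and $M_0$ denote constants that depend only on $\alpha$ and $C$, and may change from line to line. Define

$$a=-\log\Big(1-\frac{1-\alpha}{C}\Big).$$

Then $a\ge(1-\alpha)/C$, and $a=\log(1/\alpha)$ for exact kernels.

**Proposition 1 (Upper bound).** *Assume (A1) and $M\ge M_0$. For every model, design policy, resampling scheme and $K\geq1$,*

$$\mathbb E\sum_{k=1}^KT_k\le\Big(\frac1a+\frac c{\log M}\Big)\mathcal I+K\big(\kappa\log M+c\log\log M\big).$$

*The same holds if each $P_\lambda(\theta,\cdot)$ is only within total variation distance $1/(M\log M)$ of a kernel satisfying (A1).*

The last statement covers, with $C=1$, uniformly ergodic kernels run for $O(\log M)$ mixing times. The designs may use the particles in any way, as they do in PASOA.

**Proposition 2 (Both constants are optimal).** *Use exact kernels, and let $M\ge M_0$, $K\ge1$ and $I\ge3K/\log M$. There is a model with likelihoods bounded above and away from zero, and a fixed sequence of designs with $\mathcal I\le I$, such that*

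$$\mathbb E\sum_{k=1}^KT_k\ge\Big(\frac1{\log(1/\alpha)}-\frac c{\log M}\Big)I+K\big(\kappa\log M-c\log\log M\big).$$

The two terms have different origins. The second moment of the weights for a step from $\lambda$ to $\lambda+g$ depends on the path up to $\lambda+2g$. When this value is below 1, the step can be charged to information that the experiment really delivers. Close to 1, a few outlying particles can force steps that approach the posterior only geometrically. The constant $\kappa$ measures the slowest such approach, and it does not depend on $\alpha$.

## 6. Moving only when needed

Algorithm 1 makes at least one move per experiment. A *lazy* sampler avoids this.

**Algorithm 2 (Lazy tempering).** Start with $M$ independent particles from $p_0$. After each observation, multiply their weights by the likelihood and test the weights. A failed test is called an *alarm*. At an alarm at time $k$, let $j$ be the previous alarm time, or $0$ if there is none. Then:

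1. Reset the weights and temper from $p_j$ to $p_k$, with $\ell=\prod_{t=j+1}^kp(y_t\mid\cdot,\xi_t)$.
2. Resample multinomially and move with the kernel $P_1$, whose target is $p_k$.

The *ESS version* raises an alarm when $\mathrm{ess}<\alpha$. The *entropy version* does so when $\mathrm{ent}>\log(1/\alpha)$, and it also uses the condition $\mathrm{ent}\le\log(1/\alpha)$ in line 2 of Algorithm 1.

**(A2)** Between alarms, designs do not use the monitored particles. They depend only on the data, on quantities computed before the last resampling, and on independent randomness.

Fixed designs satisfy (A2). So do designs computed from a second set of particles, obtained by repeating line 2 independently. Without such a condition, an experiment could ask whether $\theta$ lies in tiny neighbourhoods of the monitored particles, and cause an alarm while bringing almost no information.

**Proposition 3 (Bounds independent of the horizon).** *Assume (A1) and (A2). If the test raises an alarm only when $\mathrm{ent}\ge d$, with $d>0$, then for all $M$ and $K$ the number $N$ of alarms satisfies*

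$$\mathbb E N\le\Big(1+\frac1M\Big)\frac{C\,\mathcal I}{1-e^{-d}}. \tag{2}$$

*(i) For the ESS version, as $M\to\infty$ and uniformly over models and $K$,*

$$\mathbb EN\le(2+o(1))\,C\sqrt{\frac{\alpha}{1-\alpha}}\;\frac{\sqrt M}{\log M}\;\mathcal I .$$

*For exact kernels and any given positive bound on $\mathcal I$, the constant $2$ is optimal.*

*(ii) For the entropy version, the expected total number of moves, including all tempering steps, is at most*

$$\Big(5+\frac3M\Big)\frac{C\,\mathcal I}{1-\alpha}.$$

The difference comes from a single particle with weight of order $\sqrt M$ times the mean. This triggers the ESS test but carries very little information. The entropy test ignores such a particle, and accordingly gives weaker control of the variance of the weights.

## 7. Example: source location

In the source location model of Iollo et al. (2024), $\log y$ is a function of $(\theta,\xi)$ plus Gaussian noise. For such models the term in $\log M$ disappears.

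**Corollary 1 (Gaussian noise).** *Suppose that, after a one-to-one transformation, $y$ is an arbitrary function of $(\theta,\xi)$ plus nondegenerate Gaussian noise in $\mathbb R^s$, whose covariance does not depend on $\theta$. Under (A1) and for $M\ge M_0$, Algorithm 1 satisfies*

$$\mathbb E\sum_{k=1}^KT_k\le\Big(\frac1a+\frac c{\log M}\Big)\mathcal I+cK\log\Big(2+\frac s2+\frac{\mathcal I}K\Big).$$

With their threshold $\alpha=0.9$ and exact kernels, the leading price is about $9.5$ steps per nat. They report between 114.2 and 120.2 steps on average for $K=30$, as $M$ ranges from $5\times10^4$ to $10^6$. This absence of growth agrees with the corollary. The comparison is only qualitative, since we do not claim (A1) for their Metropolis kernel.

## 8. Conclusion

Under (A1), the criterion maximized in Bayesian design also bounds the number of tempering steps, linearly and without smoothness or dimension assumptions. For exact kernels we obtained both leading constants of the worst case. The choice of degeneracy test matters as well: lazy samplers can need a number of moves per nat that grows almost like $\sqrt M$ under the ESS, while this number stays bounded under the entropy.

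These results count moves. They do not bound the cost of one move or the error of the particle approximation. Whether a spectral gap condition can replace (A1) remains open.

## A. Proofs of main and intermediate results

We first fix one run of Algorithm 1 and condition on everything that precedes it, including the observation. Let $T$ be its number of steps. We write

$$X=\log\frac{d\mu_1}{d\mu_0},\qquad\psi(s)=\log\mu_0[e^{sX}],\qquad J=\mathrm{KL}(\mu_1,\mu_0)<\infty,$$

$$\Lambda=\log M,\qquad r=1-\lambda,\qquad f(v)=1/\log(1+1/v).$$

The function $\psi$ is convex and continuous on $[0,1]$, smooth inside, and zero at both ends. In particular $\psi\le0$ there. The function $f$ is increasing, with $f(v)\ge v$ and $\int_0^1f=2\kappa$.

Let $\hat\psi(g)=\log\big(\frac1M\sum_i\ell(\theta^i)^g\big)$. The weights $\ell(\theta^i)^g$ have $\log\mathrm{ess}=2\hat\psi(g)-\hat\psi(2g)$ and $\mathrm{ent}=g\hat\psi'(g)-\hat\psi(g)$. By convexity, the first is nonincreasing in $g$ and the second is nondecreasing. We also use the identity

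$$1-\mathrm{ess}(w)=\min_{t\in\mathbb R}\frac1M\sum_i(1-tw_i)^2. \tag{3}$$

Probabilities concerning one step are conditional on the past.

### A.1. Divergences along the tempering path

For $\lambda+qg\le1$, let $R_q(\lambda,g)$ be the Rényi divergence of order $q\ge1$ of $\mu_{\lambda+g}$ from $\mu_\lambda$. With $w=d\mu_{\lambda+g}/d\mu_\lambda$, this means $R_q=\frac1{q-1}\log\mu_\lambda[w^q]$ for $q>1$, and $R_1=\mu_\lambda[w\log w]$.

**Lemma 1 (Information budget).** *$R_q(\lambda,g)$ is continuous and nondecreasing in $g$. If the intervals $[\lambda_j,\lambda_j+g_j]$ have disjoint interiors and $\lambda_j+qg_j\le1$, then*

$$\sum_jR_q(\lambda_j,g_j)\le J .$$

**Proof.** The function $s\psi'(s)-\psi(s)=\mathrm{KL}(\mu_s,\mu_0)$ is nonnegative, has derivative $s\psi''(s)$, and tends to $J$ as $s\uparrow1$. Hence $\int_0^1s\psi''(s)\,ds\le J$.

For $q>1$ we have $(q-1)R_q=\psi(\lambda+qg)-q\psi(\lambda+g)+(q-1)\psi(\lambda)$. Integrating by parts,

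$$R_q(\lambda,g)=\int_\lambda^{\lambda+qg}\min\Big\{s-\lambda,\ \frac{\lambda+qg-s}{q-1}\Big\}\,\psi''(s)\,ds .$$

For $q=1$ the same formula holds with $s-\lambda$ in place of the minimum. The factor multiplying $\psi''(s)$ is at most $s$, so the formula extends to the endpoints $0$ and $1$ by dominated convergence. Continuity and monotonicity follow.

This factor is in fact at most $\min(s-\lambda,g)$, the length of $[\lambda,\lambda+g]\cap[0,s]$. For intervals with disjoint interiors, these lengths sum to at most $s$. $\square$

### A.2. Upper bound

**Lemma 2 (Steps away from the end).** *Let $\epsilon=M^{-1/8}$. If $g\le r/4$, $R_2(\lambda,g)\le a-\epsilon$ and $R_4(\lambda,g)\le\Lambda/6$, then $\mathbb P(\gamma<g)\le2\alpha^{-2}M^{-1/4}$.*

**Proof.** Let $w=d\mu_{\lambda+g}/d\mu_\lambda$, $t=e^{-R_2}\le1$ and $Y_i=(1-tw(\theta^i))^2$. Then $\mu_\lambda[(1-tw)^2]=1-e^{-R_2}$ and $\mu_\lambda[w^4]\le\sqrt M$. Using (A1), $C(1-e^{-a})=1-\alpha$ and $e^{-a}\ge\alpha$, we get

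$$\mathbb EY_i\le C(1-e^{-a+\epsilon})\le1-\alpha-C\alpha\epsilon,\qquad\mathbb EY_i^2\le C(1+\sqrt M).$$

The $Y_i$ are independent given the resampled particles. By (3), $\gamma<g$ implies $\frac1M\sum_iY_i>1-\alpha$. Chebyshev's inequality concludes. $\square$

**Lemma 3 (Steps near the end).** *Let $n=(1-\alpha)M$ and $z=2C(1+J)M\Lambda r$. If $\beta\in[1/2,1]$ and $z^{2\beta}\le n$, then $\mathbb P(\gamma<\beta r)\le1/\Lambda$.*

**Proof.** Let $V=d\mu_1/d\mu_\lambda$, so that $\log V=rX+\psi(\lambda)\le rX$. We have $\mu_1[X_-]=\mu_0[e^XX_-]\le1/e$. Therefore

$$\mu_\lambda[|V-1|]=2\mu_1[(1-1/V)_+]\le2r\,\mu_1[X_+]\le2r(1+J). \tag{4}$$

By (A1) and Markov's inequality, $S=\sum_i|V(\theta^i)-1|$ is at most $z$ with probability at least $1-1/\Lambda$. Since $|V^\beta-1|\le|V-1|^\beta$ and $2\beta\ge1$, on this event

$$\sum_i\big(V(\theta^i)^\beta-1\big)^2\le S^{2\beta}\le(1-\alpha)M.$$

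As $V^\beta\propto\ell^{\beta r}$, identity (3) gives $\gamma\ge\beta r$. $\square$

**Proof of Proposition 1.** Set $r_0=(1-\alpha)/(2C(1+J)\Lambda)$. We define a deterministic step size $g(\lambda)$.

- If $r>r_0$, let $g(\lambda)$ be the largest $g$ satisfying the three conditions of Lemma 2. By continuity, one of them holds with equality.
- If $r\le r_0$, then $z\le n$. Write $z=n^{(1+v)/2}$ with $v\le1$, and let $g(\lambda)=r/(1+v_+)$.

Call a step *successful* if $\gamma\ge g(\lambda)$. By Lemmas 2 and 3, for $M\ge M_0$ each step is successful with probability at least $1-1/\Lambda$. So if the number of successful steps never exceeds $N^*$, then

$$(1-1/\Lambda)\,\mathbb ET\le N^*. \tag{5}$$

*Successful steps with $r>r_0$.* Their intervals $[\lambda,\lambda+g(\lambda)]$ have disjoint interiors. By Lemma 1, at most $J/(a-\epsilon)$ of them have $R_2=a-\epsilon$, and at most $6J/\Lambda$ have $R_4=\Lambda/6$. Each remaining one multiplies $r$ by at most $3/4$, so there are at most $1+4\log(1/r_0)$ of these.

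*Successful steps with $r\le r_0$.* At most one has $v\le0$, because it ends the run. Let $v_1>\dots>v_m>0$ be the values of $v$ at the others, and set $\eta=2/\log n$. The $j$-th of them multiplies $r$ by at most $v_j/(1+v_j)$, so

$$v_j-v_{j+1}\ge\eta/f(v_j).$$

Suppose $m\ge3$. Using the monotonicity of $f$ and then $x\ge1+\log x$,

$$\kappa\log n=\frac1\eta\int_0^1f\ \ge\ \sum_{j=1}^{m-2}\frac{f(v_{j+1})}{f(v_j)}\ \ge\ m-2+\log\frac{f(v_{m-1})}{f(1)} .$$

Moreover $f(v_{m-1})\ge v_{m-1}\ge\eta/f(1)$. Hence $m\le\kappa\Lambda+c\log\Lambda$, which is also true for $m\le2$.

Since $\log(1+J)\le\log\Lambda+(1+J)/\Lambda$, these counts and (5) give

$$\mathbb ET\le(1/a+c/\Lambda)J+\kappa\Lambda+c\log\Lambda .$$

We sum over experiments and apply (1). For the last statement of the proposition, couple the $M$ moves of each step with moves satisfying (A1). This only replaces $1/\Lambda$ by $2/\Lambda$ in (5). $\square$

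**Proof of Corollary 1.** Let $J_\infty=\sup X\ge J$, and replace $r_0$ by $r_1=(1-\alpha)/(4C(1+J_\infty))$. For $r\le r_1$ we have $V\le e^{1/4}$, so $|V-1|\le1$. By (4), $S$ then has mean and variance at most $n/2$. With probability at least $1-2/n$ we get $\sum_i(V(\theta^i)-1)^2\le S\le n$, and the run ends. Taking $g(\lambda)=r$ in this range, the previous proof gives

$$\mathbb ET\le(1/a+c/\Lambda)J+c\log(2+J_\infty).$$

With Gaussian noise, $J_\infty$ is at most the value of $X$ at the true parameter plus half the squared norm of the standardized noise. Averaging over the data, $\mathbb EJ_\infty\le\mathbb EJ+s/2$. Jensen's inequality and (1) conclude. $\square$

### A.3. Lower bound

**Reduction to one likelihood.** Take any probability measure $\pi$ and any function $\ell$ bounded above and away from zero. Write $\pi$ as the image of the uniform law on $\mathbb T=\mathbb R/\mathbb Z$ under a measurable map $\varphi$. Let $\theta$ be uniform on $\mathbb T^K$, and let experiment $k$ have density

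$$p(y\mid\theta,k)=\ell(\varphi(\theta_k-y))/\pi[\ell],\qquad y\in\mathbb T.$$

For every $y$, the tempering problem is that of the pair $(\pi,\ell)$, and $\mathcal I=KJ$. It thus suffices to construct one pair with $J\le J_0:=I/K$ and with $\mathbb ET$ large enough.

**Construction.** The prior $\pi$ has two independent coordinates $(u,x)$. The first is uniform on $(0,1)$. The second has law proportional to $e^{-x}Q(dx)$, where

$$Q(dx)=\delta_0(dx)+\Lambda^{-2}x^{-2}\mathbf 1_{[1,M]}(x)\,dx .$$

Set $d=J_0-2/\Lambda>0$ and $u_0=e^{-d}$. The likelihood is

$$\ell(u,x)=\exp\big(-(u/u_0)^B+x\big),$$

where $B$ is taken large after $M$ and $d$ are fixed. The coordinates are independent under every $\mu_\lambda$.

The first coordinate contributes at most $-\log\int_0^1e^{-(u/u_0)^B}du$ to $J$, and this tends to $d$ as $B\to\infty$. The second contributes at most $\int x\,Q(dx)=1/\Lambda$. Hence $J\le J_0$ for large $B$.

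Write $T=T'+T''$, where $T'$ counts the steps started at $\lambda<1/2$. Here $a=\log(1/\alpha)$.

**Lemma 4 (First half of the path).** *For $M\ge M_0$ and $B$ large, $\mathbb ET'\ge(d-1)/(a+2/(\alpha M))$.*

**Proof.** Let $m=\lceil\alpha M\rceil\ge2$. Order the accepted weights decreasingly and scale them so that $\sum_iw_i^2=1$. Then

$$\sqrt{\alpha M}\le\sum_iw_i\le\sqrt{m-1}+Mw_{(m)}.$$

So $w_{(m)}/w_{(1)}$ is bounded below by a positive number depending only on $M$ and $\alpha$. The coordinate $x$ changes each weight by a factor in $[1,e^M]$. With the $u_i$ ordered increasingly, it follows that

$$\gamma\,\big(u_{(m)}^B-u_{(1)}^B\big)/u_0^B\le c_1, \tag{6}$$

where $c_1$ depends only on $M$ and $\alpha$.

Define $s(\lambda)=\min(1,u_0\lambda^{-1/B})$, with $s(0)=1$. Let $\tilde u_i=u_i/s(\lambda)$ and $\Delta=\log(s(\lambda)/s(\lambda+\gamma))$. Since $\lambda(s(\lambda)/u_0)^B\le1$, inequality (6) gives

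$$0\le\Delta\le\min\Big\{d,\ \frac1B\log\Big(1+\frac{c_1}{\tilde u_{(m)}^B-\tilde u_{(1)}^B}\Big)\Big\}. \tag{7}$$

For every $\lambda$, the variable $\tilde u_i$ has an unnormalized density on $(0,\infty)$ lying between $e^{-u^B}\mathbf 1_{u<1}$ and $\max(\mathbf 1_{u<1},e^{-u^B})$. As $B\to\infty$, its law therefore tends in total variation to the uniform law on $(0,1)$, uniformly in $\lambda$.

For fixed distinct points of $(0,1)$, the second term in the minimum in (7) tends to $-\log\tilde u_{(m)}$. For uniform points, this limit has mean $\sum_{j=m}^M1/j\le a+1/(\alpha M)$. By bounded convergence, $\mathbb E\Delta\le a+2/(\alpha M)$ for all $\lambda$ once $B$ is large.

The increments $\Delta$ of the first $T'$ steps sum to at least $d-(\log2)/B$. Taking expectations gives the claim. $\square$

**Lemma 5 (Second half of the path).** *If $M\ge M_0$ and $J\le\Lambda^2$, then $\mathbb ET''\ge\kappa\Lambda-c\log\Lambda$.*

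**Proof.** Set $n'=4M/\alpha$, and define $t$ and $v\le1$ by

$$t=\log(Mr\Lambda^{-7})=\tfrac{1+v}2\log n'.$$

Consider a step with $v>0$. Then $1\le t\le\Lambda-1$ and $r\ge M^{-1/2}$, so $[t/r,(t+1)/r]\subset[1,M]$. Under $\mu_\lambda$, the law of $x$ is proportional to $e^{-rx}Q(dx)$, with normalizing constant in $[1,2]$. Thus

$$\mu_\lambda(x\ge t/r)\ge\frac{r\,e^{-t-1}}{2\Lambda^2(t+1)^2}\ge\frac{\Lambda^2}M,\qquad\mu_\lambda(x\ne0)\le\Lambda^{-2}.$$

Let $G$ be the set of the $\lfloor\alpha M/8\rfloor$ particles with smallest $u$. Call the step *good* if some particle of $G$ has $x\ge t/r$, and fewer than $\alpha M/8$ particles have $x\ne0$. By independence of the coordinates and Hoeffding's inequality, the step fails to be good with probability at most

$$e^{-\lfloor\alpha M/8\rfloor\Lambda^2/M}+e^{-2M(\alpha/8-\Lambda^{-2})^2}\le1/M .$$

The accepted weights have $\mathrm{ess}\ge\alpha$. All of them are therefore at most $\bar w\sqrt{M/\alpha}$. By the Paley–Zygmund inequality, at least $\alpha M/4$ of them are at least $\bar w/2$.

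At a good step, one of the latter particles lies outside $G$ and has $x=0$. The particle of $G$ with $x\ge t/r$ has a smaller $u$, so its weight is at least $e^{\gamma t/r}\bar w/2$. Hence $e^{\gamma t/r}\le\sqrt{n'}$, that is,

$$\gamma\le r/(1+v). \tag{8}$$

By Proposition 1, $\mathbb ET\le c\Lambda^2$. So with probability at least $1-c\Lambda^2/M$, all steps with $v>0$ are good. We work on this event.

Whenever $r\ge1/6$, we have $v\ge v_*:=1-c(\log\Lambda)/\Lambda\ge1/2$. By (8), a step from $r>1/2$ leads to $r\ge1/6$. The first temperature $\lambda\ge1/2$ therefore has $v\ge v_*$.

Again by (8), a step from $v>0$ does not end the run, and it decreases $v$ by at most $2/(f(v)\log n')$. Since $f$ is increasing, it decreases $\int_0^{v_+}f$ by at most $2/\log n'$. Consequently

$$T''\ge\frac{\log n'}2\int_0^{v_*}f\ \ge\ \kappa\Lambda-c\log\Lambda .$$

Taking expectations concludes. $\square$

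**Proof of Proposition 2.** Lemma 4 gives $\mathbb ET'\ge(1/a-c/\Lambda)J_0-c$. If $J_0\le\Lambda^2$, we add the bound of Lemma 5. Otherwise $\kappa\Lambda\le J_0/\Lambda$, and Lemma 4 alone suffices after increasing $c$. $\square$

**Invariance does not suffice.** Drop the coordinate $x$, and add an atom of prior mass $1/(2M)$ on which $\ell=1$. Then $J\le\log(2M)$ for every $d$. Use the invariant kernel that fixes the atom and samples exactly within its complement. With probability at least $1/2$, no initial particle is on the atom, and the proof of Lemma 4 applies. So $\mathbb ET$ is unbounded as $d\to\infty$, while $J$ stays bounded.

### A.4. Lazy samplers

Let $h(w)=w\log w-w+1$, a nonnegative convex function.

**Lemma 6 (Removing the normalization).** *If $\mathrm{ent}(w)\ge d$, then $\sum_ih(w_i)\ge M(1-e^{-d})$.*

**Proof.** We have $\frac1M\sum_ih(w_i)=\bar w\,\mathrm{ent}(w)+h(\bar w)$. The minimum of $ud+h(u)$ over $u>0$ is $1-e^{-d}$. $\square$

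**Proof of (2).** Consider a period starting at time $j<K$, where $j$ is $0$ or an alarm time. Condition on everything preceding the resampling that opens it. The particles $\theta^{1:M}$ are then i.i.d. from some law $\nu\le Cp_j$. Add an independent particle $\theta^0\sim\nu$.

Continue the design rule of this period until time $K$, as if no alarm occurred. By (A2), the resulting data are independent of $\theta^{0:M}$. They agree with the actual data up to the next alarm time $\tau$, which we set to $\infty$ if there is none.

For each fixed $\vartheta$, the ratio $w_k(\vartheta)=(dp_k/dp_j)(\vartheta)$ is a martingale in $k$, since the next observation follows its predictive law. So each $H_k^i=h(w_k(\theta^i))$ is a nonnegative submartingale, in the filtration generated by $\theta^{0:M}$ and the experiments. Put $b=M(1-e^{-d})$ and

$$\sigma=\inf\Big\{k>j:\ \sum_{i=0}^MH_k^i\ge b\Big\}.$$

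Lemma 6 gives $\sigma\le\tau$. The time $\sigma$ is symmetric in the $M+1$ particles. By this symmetry and optional stopping,

$$b\,\mathbb P(\tau\le K)\le\mathbb E\sum_{i=0}^MH^i_{\sigma\wedge K}=(M+1)\,\mathbb EH^0_{\sigma\wedge K}\le(M+1)\,\mathbb EH^0_{\tau\wedge K}.$$

The particle $\theta^0$ is independent of the data and of $\tau$. Since $\nu\le Cp_j$,

$$\mathbb EH^0_{\tau\wedge K}\le C\,\mathbb E\,\mathrm{KL}(p_{\tau\wedge K},p_j).$$

Summing over periods and using (1) proves (2). $\square$

**Proof of Proposition 3 (i).** Let $\delta=(1-\alpha)/\alpha$ and $A=1+\sqrt{\delta M}$. Scale the weights so that $\bar w=1$. Then $\mathrm{ess}<\alpha$ means $\sum_i(w_i-1)^2>(A-1)^2$. We claim that this implies $M\,\mathrm{ent}(w)=\sum_ih(w_i)\ge h(A)$.

The claim is clear if some $w_i\ge A$. Otherwise it follows because

$$\frac{h(w)}{(w-1)^2}=\int_0^1\frac{1-t}{1+t(w-1)}\,dt$$

is decreasing in $w$. We now apply (2) with $d=h(A)/M$, and use $h(A)\sim\frac12\sqrt{\delta M}\log M$.

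For optimality, fix $I>0$ and $\epsilon>0$, and let $A'=(1+\epsilon)\sqrt{\delta M}$. In the reduction of Section A.3, take $\ell=A'$ on a set of prior mass $\rho$ and $\ell=1$ elsewhere. Since $\pi[h(\ell)]=\pi[\ell]J+h(\pi[\ell])$ and $\pi[\ell]\ge1$, we have $J\le\rho h(A')$. With $K=\lfloor I/(\rho h(A'))\rfloor$, it follows that $\mathcal I\le I$.

With exact kernels, the numbers of particles falling in this set at successive experiments are independent $\mathrm{Bin}(M,\rho)$ variables. For large $M$, one weight $A'$ among $M-1$ unit weights gives $\mathrm{ess}<\alpha$. So every single hit raises an alarm, as long as no experiment has had two or more hits.

As $\rho\to0$, the probability of any multiple hit tends to $0$. The number of single hits tends in law to a Poisson variable with mean $MI/h(A')$. By Fatou's lemma,

$$\liminf_{\rho\to0}\mathbb EN\ge\frac{MI}{h(A')}\sim\frac2{1+\epsilon}\,\frac{\sqrt{M/\delta}}{\log M}\,I .$$

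Letting $\epsilon\to0$ concludes. $\square$

**Proof of Proposition 3 (ii).** Put $b'=(1-\alpha)/C$ and consider one tempering run. Apply Lemma 6 to the weights $d\mu_{\lambda+g}/d\mu_\lambda$. Together with (A1) and Markov's inequality, it gives

$$\mathbb P(\gamma<g)\le R_1(\lambda,g)/b'\qquad\text{for all }g\le r.$$

For each step, let $Y=R_1(\lambda,\gamma)$ if $\gamma<r$, and $Y=b'$ if $\gamma=r$. For $0<t<b'$, let $g$ be the largest element of $[0,r]$ with $R_1(\lambda,g)\le t$. Then $Y<t$ implies $\gamma<g$, so $\mathbb P(Y<t)\le t/b'$. Hence $\mathbb EY\ge b'/2$.

By Lemma 1, the values of $Y$ over the run sum to at most $J+b'$. Therefore $\mathbb ET\le2+2J/b'$.

Each alarm causes $T+1$ moves. By (1), the expected total is at most $3\,\mathbb EN+2\mathcal I/b'$. By (2) with $d=\log(1/\alpha)$, this is at most $(5+3/M)\,\mathcal I/b'$. $\square$
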